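# Covariance Sparsity for Compression: The Exponential Cost of Orthonormality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-aware compression commonly assumes that the signal covariance has sparse eigenvectors. This paper determines what is possible when only the covariance itself is sparse, with at most $d$ nonzero entries per row and spectral norm at most one. The goal is to approach the reconstruction error of principal component analysis within a fixed, small $\varepsilon$ per coordinate. It is shown that $O_\varepsilon(d)$ layers of Givens rotations always suffice, in any dimension and without an eigenvalue gap. The resulting orthonormal basis vectors have $2^{O_\varepsilon(d)}$ nonzero entries. An example in sufficiently high dimension proves that exactly orthonormal vectors can require $2^{\Omega(d)}$ nonzero entries. If the decoder need only be the transpose of the encoder, or only a right inverse of it, the worst-case requirement drops to $d^{\Theta_\varepsilon(1)}$. Thus, either constraint alone has polynomial cost, while the two together have exponential cost. The exponents are tight in $d$ up to factors depending on $\varepsilon$; their dependence on $\varepsilon$ is not matched.

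## I. Introduction

A linear codec reduces the dimension of $x\in\mathbb R^p$ with a $q\times p$ matrix $C$, and reconstructs it with a $p\times q$ matrix $B$. Principal component analysis (PCA) minimizes the mean-square error (MSE), but its matrices are generally dense. Sparse PCA seeks components involving few entries of $x$ [2], and its statistical theory typically postulates a sparse orthonormal basis of the principal subspace [3].

Schizas and Giannakis [1] applied this postulate to compression and denoising, seeking sparsity in both $B$ and $C$. Their support recovery analysis concerns permuted block-diagonal covariances, for which the covariance and its eigenvectors are equally sparse. Their ideal codec is orthonormal. For computational reasons, however, their algorithm omits orthonormality and replaces the constraint $B=C^T$ by a penalty. This leaves two questions. Does sparsity of the covariance suffice without block structure? And does relaxing the constraints change which codecs exist?

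Earlier work provides partial answers. For arbitrary covariances, encoders using $O(q/\varepsilon)$ coordinates come within a factor $1+\varepsilon$ of the PCA error, but this sparsity grows with $q$ and the decoder is dense [4]. Spectral projectors of sparse matrices are localized in the presence of a gap [5], and selected columns of such projectors yield approximately localized bases [6]. Truncating these bases destroys orthonormality.

Exactly orthogonal transforms have been designed as products of Givens rotations [7]–[9]. The classical Jacobi guarantee requires order $p^2$ rotations for constant relative error, and generic orthogonal matrices require nearly as many [9]. For several families of graph Laplacians, $O(p\log p)$ rotations were found adequate in experiments [8].

Both questions are answered here for covariances of norm at most one with $d$ nonzero entries per row, when the excess MSE per coordinate is a fixed, small $\varepsilon$. An orthogonal transform with $O_\varepsilon(d)$ layers, hence $O_\varepsilon(pd)$ rotations, always exists. Its sparsity is exponential in $d$, and an example shows that no exactly orthonormal codec can avoid this in the worst case. Relaxed codecs of the kind used in [1] need only polynomial sparsity.

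Sec. II formulates the problem. The codecs are constructed in Sec. III, and the lower bounds are given in Sec. IV. Proofs appear in the Appendix.

## II. Preliminaries and Problem Formulation

Let $x$ have mean zero and covariance $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. The covariance is taken as known, and the only assumption is the following.

**(a1)** *It holds that $0\preceq\Sigma\preceq I$, and each row of $\Sigma$ has at most $d$ nonzero entries, where $d\ge2$.*

Write $\|X\|$ for the spectral norm, and $\|X\|_{\rm av}:=p^{-1/2}\|X\|_F$. The excess MSE per coordinate over PCA is

$$\mathcal E(B,C):=\frac1p\Big(E\|x-BCx\|_2^2-\sum_{j>q}\sigma_j\Big).\tag{1}$$

This criterion suits transform coding, where $q$ is a fixed fraction of $p$.

A codec is *$k$-sparse* if every column of $B$ and every row of $C$ has at most $k$ nonzero entries. It is *tied* if $B=C^T$, *biorthogonal* if $CB=I_q$, and *orthonormal* if both hold.

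Let $k_{\rm tied}(d,\varepsilon)$ be the least $k$ such that, for all $p$, all $q\le p$, and all $\Sigma$ satisfying (a1), some $k$-sparse tied codec has $\mathcal E\le\varepsilon$. Define $k_{\rm bi}$ and $k_{\rm orth}$ likewise, and let $k_{\rm free}$ refer to unconstrained pairs. For block-diagonal covariances with blocks of size $d$, sparsity $k=d$ suffices in all four cases.

A *layer* is a product of Givens rotations on disjoint pairs of coordinates. A product of $L$ layers has at most $2^L$ nonzero entries in each row and column. Throughout, $c_0,c_1,\dots$ and the constants in $O(\cdot)$ are absolute, unless a dependence is indicated.

## III. Sparse Codecs for Sparse Covariances

### A. A tied codec

Call a square matrix *elementary* if its norm is at most one and it has at most $d$ nonzero entries per row and column. Examples are $\Sigma$ and all partial permutation matrices. Call a $p\times p$ matrix *$R$-simple* if it is a sum of at most $2^R$ products, each of $R$ elementary matrices. Such a matrix has at most $(2d)^R$ nonzero entries per row and column.

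The eigenvectors of $\Sigma$ may all be dense. However, eigenvectors with nearby eigenvalues can be mixed at little cost in MSE. The next lemma exploits this freedom (see Apdx. A for the proof).

**Lemma 1.** *Under (a1), for every $\delta\in(0,1/2]$ there are an orthogonal $V$, a diagonal $D$ with $0\preceq D\preceq I$, and $R$-simple matrices $W$ and $K=-K^T$, with $R\le\delta^{-O(1)}$, such that*

$$\|V^T\Sigma V-D\|\le\delta,\qquad \|W\|\le1,\qquad \|W-V\|_{\rm av}\le\delta,\qquad \|e^K-V\|_{\rm av}\le\delta .$$

Retaining $q$ columns of $W$ gives the following result, proved in Apdx. C.

**Proposition 1.** *Under (a1), for every $q\le p$ and $\varepsilon\in(0,1/2]$ there is a $k$-sparse tied codec with $k\le d^{\,\varepsilon^{-c_1}}$ such that*

$$\mathcal E(B,B^T)\le\varepsilon,\qquad \|B\|\le1,\qquad \|B^TB-I_q\|_{\rm av}\le\varepsilon .$$

**Remark 1:** The ensemble cost in [1] adds to the MSE the penalty $\lambda\sum_{j,\rho}(|B_{j\rho}|+|C_{\rho j}|)+\mu\|B-C^T\|_F^2$. At the codec of Prop. 1 this penalty is at most $2\lambda q\sqrt k$. Every global minimizer therefore satisfies $\mathcal E\le\varepsilon+2\lambda\sqrt k$, for any $\mu\ge0$ and in any dimension.

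### B. Orthonormal and biorthogonal codecs

Orthonormalizing the codec of Prop. 1 would generally fill in its zeros. Instead, $e^K$ will be factored. Call $\exp(X-X^T)$ a *bipartite rotation* if $X$ is elementary and its nonzero rows and nonzero columns have disjoint index sets.

**Lemma 2.** *If $K$ is skew-symmetric and $R$-simple, and $\delta\in(0,1/2]$, then some product $O$ of at most $\exp((R/\delta)^{O(1)})$ bipartite rotations satisfies $\|O-e^K\|_{\rm av}\le\delta$.*

The proof is in Apdx. B. Although $K$ may have order $d^R$ nonzero entries per row, the number of factors depends on neither $d$ nor $p$. Each factor can in turn be approximated using a number of layers linear in $d$. This leads to the next result (Apdx. C).

**Proposition 2.** *Let (a1) hold, let $\varepsilon\in(0,1/2]$, and set $F(\varepsilon):=\exp(\varepsilon^{-c_2})$.*

*i) There are a product $Q$ of at most $F(\varepsilon)d$ layers and a diagonal $D\succeq0$ with*

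$$\|\Sigma-QDQ^T\|_{\rm av}\le\varepsilon .\tag{2}$$

*For every $q$, the columns of $Q$ associated with the $q$ largest entries of $D$ form a $2^{F(\varepsilon)d}$-sparse orthonormal codec with $\mathcal E\le\varepsilon$.*

*ii) For every $q$ there is a $d^{F(\varepsilon)}$-sparse biorthogonal codec with $\mathcal E\le\varepsilon$.*

By (2), every covariance satisfying (a1) is close to one with sparse eigenvectors. In this sense the premise of [1] follows from covariance sparsity alone.

**Remark 2:** Suppose that $\Sigma$ is the covariance of a signal observed in independent white noise of variance $\sigma_w^2$. The noise adds $q\sigma_w^2$ to the MSE of every orthonormal codec, including PCA. Hence, all excess MSE statements on orthonormal codecs in this paper apply unchanged to denoising.

## IV. Limits on Codec Sparsity

### A. Orthonormal codecs

The exponential sparsity in Prop. 2 is unavoidable. The example is

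$$\Sigma=\tfrac13(2I+H),\qquad H:=\frac{A}{2\sqrt{d-2}},\tag{3}$$

where $A$ is a signed adjacency matrix of a $(d-1)$-regular bipartite graph. By [17], every such graph has a signing with $\|H\|\le1$, and this signing is used throughout. Then $\Sigma$ satisfies (a1), and $\Sigma\succeq I/3$.

**Proposition 3.** *For every $d\ge4$ there are arbitrarily large even $p$ and covariances (3) such that, for $q=p/2$ and every $k$, all $k$-sparse orthonormal codecs satisfy*

$$\mathcal E(U,U^T)\ \ge\ \frac1{24}-\frac16\sqrt{\frac{2+\ln k}{d-2}} .\tag{4}$$

*The same lower bound holds for $\|\Sigma-\Sigma'\|_{\rm av}$ whenever the symmetric matrix $\Sigma'$ has an orthonormal basis of $k$-sparse eigenvectors.*

The proof is in Apdx. D. An orthonormal codec can exploit the correlation between two coordinates only if some basis vector contains both. On a random graph, orthogonality limits the number of such edges to $O(p\ln k)$, out of order $pd$.

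In particular, $\mathcal E\le1/48$ forces $\ln k\ge(d-2)/64-2$. It also forces $\Omega(d)$ layers, so the depth in Prop. 2 has optimal order for fixed $\varepsilon\le1/48$. Exact orthonormality is essential to (4), as Prop. 1 shows.

### B. Unconstrained codecs

The polynomial degree in Prop. 1 must grow as a power of $1/\varepsilon$, even if $B$ and $C$ are unrelated (Apdx. E).

**Proposition 4.** *There is an absolute $\varepsilon_0\in(0,1/48]$ such that, for all $d\ge4$ and $0<\varepsilon\le\varepsilon_0$, some covariance (3) has the following property. For $q=p/2$, every $k$-sparse codec with $\mathcal E\le\varepsilon$ has $k\ge d^{\,c_3/\sqrt\varepsilon}$.*

Props. 1–4 combine as follows.

**Corollary 1.** *For $d\ge4$ and $0<\varepsilon\le\varepsilon_0$,*

$$d^{\,c_3/\sqrt\varepsilon}\le k_{\rm free}\le k_{\rm tied}\le d^{\,\varepsilon^{-c_1}},\qquad k_{\rm free}\le k_{\rm bi}\le d^{F(\varepsilon)},$$

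$$\exp\Big(\frac{d-2}{64}-2\Big)\le k_{\rm orth}\le2^{F(\varepsilon)d}.$$

## V. Concluding Remarks

For sparse covariances of bounded norm, the PCA error per coordinate can be approached with codec sparsity independent of the dimension. At fixed small accuracy, the worst-case sparsity is polynomial in $d$ for tied or biorthogonal codecs, and exponential for orthonormal ones. Omitting orthonormality, which [1] did for computational convenience, can thus save exponentially many coefficients.

These are existence results, and $F(\varepsilon)$ is far too large for direct implementation. The optimal dependence on $\varepsilon$ remains open; in particular, it is not settled here whether $d\,\varepsilon^{-O(1)}$ layers suffice. The proof of Prop. 3 also requires very large $p$, and the smallest dimension at which the exponential gap appears is not determined.

## Appendix

### A. Proof of Lemma 1

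The product of an $R$-simple and an $R'$-simple matrix is $(R+R')$-simple, and their sum is $(\max(R,R')+1)$-simple. Transposition preserves $R$, and multiplication by a scalar of magnitude at most $2^j$ increases it by at most $j$. Two standard facts will be used.

**(F1)** If $f$ is $\Lambda$-Lipschitz and $X,Y$ are symmetric, then $\|f(X)-f(Y)\|_F\le\Lambda\|X-Y\|_F$. This follows by expanding both sides in the eigenbases of $X$ and $Y$.

**(F2)** Let $f$ be $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[-\Lambda,\Lambda]$, where $\Lambda\ge1$, and let $0<\tau\le1$. Its Bernstein polynomial $\tilde f$ of degree $N=(2\Lambda/\tau)^{O(1)}$ is within $\tau$ of $f$ on this interval, and stays there between the extrema of $f$. Its coefficients have absolute sum at most $\Lambda2^N$. Hence $\tilde f(X)$ is $R(2\Lambda/\tau)^{O(1)}$-simple whenever $X$ is $R$-simple.

*Step 1: Construction of $V$.* As in [6], selected columns of spectral projectors are orthonormalized. Fix $\alpha\in(0,1/2]$, and set

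$$n=\lceil3/\alpha\rceil,\quad \beta=\alpha^2/16,\quad \kappa=\beta^3/n,\quad \tau=\alpha\kappa^{3/2}/(8n),\quad \gamma=\alpha\tau^2/2 .$$

If $p<n/\beta$, take $W=V$ to be an eigenvector matrix, which is a sum of $p^2$ elementary matrices, and proceed to Step 3.

Otherwise, cut the real line at the points $u+\alpha\mathbb Z$. By averaging over $u$, the cuts can be placed so that at most $2\gamma p/\alpha=\tau^2p$ eigenvalues lie within $\gamma$ of a cut. At most $n$ of the resulting half-open intervals meet $[0,1]$. Let $P_j$ be their spectral projectors, with ranks $r_j$.

The restricted invertibility theorem [10, Thm. 2], applied to $P_j$, provides an index set $S_j$ with

$$|S_j|\ge\lfloor(1-\beta)^2r_j\rfloor,\qquad P_j[S_j,S_j]\succeq(\beta^2r_j/p)I .$$

If $r_j<\beta p/n$, replace $S_j$ by the empty set. All remaining submatrices are then at least $\kappa I$, and $p-\sum_j|S_j|\le3\beta p+n\le4\beta p$.

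Let $E_j$ be a $p\times p$ partial permutation matrix whose nonzero columns are the coordinate vectors indexed by $S_j$. Use disjoint column positions for different $j$. With $g(t):=\max(t,\kappa)^{-1/2}$, the nonzero columns of

$$Y_j:=P_jE_j\,g(E_j^TP_jE_j)$$

are orthonormal and lie in the range of $P_j$. Complete them to an orthonormal basis of that range, placing the added vectors in unused column positions. This gives an orthogonal $V$ with $\|V-\sum_jY_j\|_{\rm av}\le2\sqrt\beta=\alpha/2$.

Up to a permutation, $V^T\Sigma V$ has one diagonal block per interval. Choosing a point of $[0,1]$ in each interval gives a diagonal $D$ with $\|V^T\Sigma V-D\|\le\alpha$.

*Step 2: Construction of $W$.* Let $f_j$ be a $[0,1]$-valued, $\gamma^{-1}$-Lipschitz function that equals the indicator of the $j$th interval except within $\gamma$ of the cuts. Apply (F2) with accuracy $\tau$ to $f_j$ and $g$. Then $\tilde P_j:=\tilde f_j(\Sigma)$ satisfies $0\preceq\tilde P_j\preceq I$ and $\|\tilde P_j-P_j\|_{\rm av}\le2\tau$. Define

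$$W_0:=\sum_j\tilde P_jE_j\,\tilde g(E_j^T\tilde P_jE_j).$$

By (F1), the $j$th summand differs from $Y_j$ in $\|\cdot\|_{\rm av}$ by at most

$$\tau+\tau\kappa^{-3/2}+2\tau\kappa^{-1/2}\le\alpha/(2n).$$

Thus $\|W_0-V\|_{\rm av}\le\alpha$, while $\|W_0\|\le\Lambda:=n\kappa^{-1/2}$.

With $h(t):=\max(t,1)^{-1/2}$, the matrix $W_0h(W_0^TW_0)$ is the Frobenius projection of $W_0$ onto the convex set $\{X:\|X\|\le1\}$. That set contains $V$, so projection does not increase the distance to $V$. Take $\tilde h$ within $\alpha/\Lambda$ of $h$ on $[-\Lambda^2,\Lambda^2]$, and set

$$W:=W_0\tilde h(W_0^TW_0)/(1+\alpha).$$

Then $\|W\|\le1$, $\|W-V\|_{\rm av}\le3\alpha$, and $W$ is $\alpha^{-O(1)}$-simple.

*Step 3: Construction of $K$.* Eigenvalues of $V$ near $-1$ obstruct a polynomial approximation of its logarithm. Most are removed by changing column signs, a device used for Cayley transforms in [16].

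Set $\eta=(\delta/8)^2$ and $\rho=1-\eta$. Choose a diagonal sign matrix $Z$ maximizing the positive number $\det(I+\rho VZ)$. Replace $V,W$ by $VZ,WZ$, which preserves all preceding bounds. Flipping the $i$th sign now multiplies the determinant by $1-2[\rho V(I+\rho V)^{-1}]_{ii}$. By maximality, these diagonal entries are nonnegative. Summing over the eigenvalues $z$ of $V$ gives

$$\sum_z\frac{1-\rho^2}{|1+\rho z|^2}=\operatorname{tr}\big[I-2\rho V(I+\rho V)^{-1}\big]\le p .$$

Each $z$ with $|1+z|\le\eta$ contributes at least $1/(4\eta)$, so there are at most $4\eta p$ of them.

Define $\psi(\cos\theta):=\theta/\sin\theta$ for $0\le\theta\le\pi-\eta$, and extend it continuously by constants. Its magnitude and Lipschitz constant are $O(\eta^{-3})$. The matrix

$$K_0:=\tfrac12(V-V^T)\,\psi\big(\tfrac12(V+V^T)\big)$$

is skew-symmetric. Moreover, $e^{K_0}$ agrees with $V$ on every eigenspace with $|\arg z|\le\pi-\eta$. Hence $\|e^{K_0}-V\|_{\rm av}\le4\sqrt\eta=\delta/2$.

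In the formula for $K_0$, replace $V$ by $W$ and $\psi$ by a polynomial of accuracy $\alpha$ from (F2). Let $K$ be the skew-symmetric part of the result. Then

$$\|e^K-e^{K_0}\|_{\rm av}\le\|K-K_0\|_{\rm av}=O(\alpha\eta^{-3}).$$

The first inequality follows from $e^K-e^{K_0}=\int_0^1e^{tK}(K-K_0)e^{(1-t)K_0}dt$, and the second estimate from (F1). Taking $\alpha$ to be a small constant multiple of $\delta\eta^3$ completes the proof. ∎

### B. Proof of Lemma 2

Let $r=\lceil12\cdot4^R/\delta^2\rceil$. If $p<r^2$, then $e^K$ is a product of at most $p^2$ Givens rotations, each a product of four bipartite rotations. So assume $p\ge r^2$.

Partition the coordinates at random into $r$ blocks of size $m=\lfloor p/r\rfloor$ and a remainder of size less than $r$. Obtain $K'$ from $K$ by deleting the entries inside a block or incident to the remainder. Each off-diagonal entry is deleted with probability at most $1/r+2r/p\le3/r$. Since $K$ has zero diagonal and $\|K\|\le2^R$, some partition satisfies

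$$\|e^K-e^{K'}\|_{\rm av}\le\|K-K'\|_{\rm av}\le\delta/2 .$$

Let $E_1,\dots,E_r$ be the $p\times m$ coordinate matrices of the blocks. Let $E_0$ be that of the remainder, padded with zero columns. For an $m\times m$ matrix $X$ and distinct $a,b\ge1$, write

$$X_{[ab]}:=E_aXE_b^T-E_bX^TE_a^T .$$

Insert $I=\sum_{a=0}^rE_aE_a^T$ between consecutive factors of every product making up $K$. This expresses $K'$ as a sum of at most $2^R(r+1)^{R+1}$ terms $(X_1\cdots X_R)_{[ab]}$, with all $X_i$ elementary.

For distinct $a,b,c\ge1$, direct multiplication gives

$$X_{[ac]}Y_{[cb]}-Y_{[cb]}X_{[ac]}=(XY)_{[ab]} .\tag{5}$$

This is an orthogonal counterpart of the three-register multiplication in [11]. It will be combined with group commutators, as in product formulas such as [12].

By induction on $j$, there is a product of at most $2^{j+1}-2$ factors of the form $\exp(\pm sX_{[a'b']})$, with $X$ elementary, that equals

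$$I+s^j(X_1\cdots X_j)_{[ab]}+O(s^{j+1})\qquad(s\to0).$$

The case $j=1$ is immediate. For $j>1$, pick $c\notin\{a,b\}$. Let $u=\exp(s(X_1)_{[ac]})$, and let $v$ be the product for $(X_2\cdots X_j)_{[cb]}$. Then $uvu^{-1}v^{-1}=I+(uv-vu)u^{-1}v^{-1}$ has the required expansion by (5).

Multiply these products over all terms of $K'$. The result is $w(s)=I+s^RK'+O(s^{R+1})$, with at most $\ell:=2^{2R+1}(r+1)^{R+1}$ factors. Each factor is orthogonal and has a generator of norm at most one. Hence the $(R+1)$st derivative of $w$ has norm at most $\ell^{R+1}$. Since also $\|K'\|\le\ell$, Taylor's theorem gives

$$\|w(s)-\exp(s^RK')\|\le2(\ell s)^{R+1},\qquad 0\le s\le1 .$$

Take $\nu=\lceil4\ell^{R+1}/\delta\rceil$ and $O=w(1/\nu)^{\nu^R}$. Telescoping yields $\|O-e^{K'}\|\le2\ell^{R+1}/\nu\le\delta/2$. The number of factors is at most $\ell\nu^R\le\exp((R/\delta)^{O(1)})$. ∎

### C. Proofs of Propositions 1 and 2

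Apply Lemma 1 with $\delta=\varepsilon/100$. A subscript $q$ will select the columns associated with the $q$ largest entries of $D$. By Weyl's inequality, $\mathcal E(V_q,V_q^T)\le2\delta$.

If $\|B\|,\|C\|\le2$, the MSEs of $BC$ and $V_qV_q^T$ differ by at most $6p\|BC-V_qV_q^T\|_{\rm av}$. Therefore

$$\mathcal E(B,C)\le2\delta+12\big(\|B-V_q\|_{\rm av}+\|C^T-V_q\|_{\rm av}\big).\tag{6}$$

Choosing $B=C^T=W_q$ proves Prop. 1, since $(2d)^R\le d^{2R}$ and $\|W_q^TW_q-I_q\|_{\rm av}\le2\delta$.

For Prop. 2, Lemma 2 provides a product $O$ of $L\le\exp(\delta^{-O(1)})$ bipartite rotations with $\|O-V\|_{\rm av}\le2\delta$. Consider one factor $e^G$, where $G=X-X^T$ and $\|G\|\le1$.

*Part i).* The factor is approximated by the randomized product formula of [13], using the comparison with its mean found in [14]. The graph of $G$ is bipartite with degree at most $d$. By König's edge-coloring theorem, $G=\sum_{l=1}^dG_l$, with each $G_l$ skew-symmetric and supported on a matching.

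For a uniformly random $l$, the matrix $S=\exp(dG_l/N)$ is a layer. Let $\theta_{li}$ be its rotation angle at coordinate $i$. Each row of $G$ has Euclidean norm at most one, so $\sum_l\theta_{li}^2\le d^2/N^2$. Since $|1-\cos\theta|+|\theta-\sin\theta|\le\theta^2$, every absolute row sum and column sum of $E[S]-I-G/N$ is at most $d/N^2$. Consequently,

$$\|E[S]-e^{G/N}\|\le2d/N^2 .$$

Let $\hat S$ be the product of $N$ independent copies of $S$. Telescoping gives $\|E[\hat S]-e^G\|\le2d/N$. As $\hat S$ and $e^G$ are both orthogonal,

$$E\|\hat S-e^G\|_{\rm av}^2=\frac2p\operatorname{tr}\big(I-e^{-G}E[\hat S]\big)\le\frac{4d}N .$$

With $N=\lceil4dL^2/\delta^2\rceil$, some realization has error at most $\delta/L$. Replacing all $L$ factors gives a product $Q$ of $LN\le F(\varepsilon)d$ layers with $\|Q-V\|_{\rm av}\le3\delta$. Hence $\|\Sigma-QDQ^T\|_{\rm av}\le7\delta$, and (6) gives $\mathcal E(Q_q,Q_q^T)\le74\delta$.

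*Part ii).* Lifting steps [15] are used instead. Since $X^2=0$, the inverse of $I+X/N$ is $I-X/N$. Replace each $e^G$ by

$$\big[(I+X/N)(I-X^T/N)\big]^N,\qquad N=\lceil4L/\delta\rceil,$$

and call the full product $T$. The bracketed matrix is within $2/N^2$ of $e^{G/N}$. Thus

$$\|T-O\|\le(1+2/N^2)^{LN}-1\le\delta,\qquad \|T^{-1}-O^T\|\le2\delta .$$

Both $T$ and $T^{-1}$ have at most $(d+1)^{2LN}\le d^{F(\varepsilon)}$ nonzero entries per row and column. Take $B=T_q$, and let $C$ consist of the corresponding rows of $T^{-1}$. Then $CB=I_q$, and (6) gives $\mathcal E\le86\delta$. ∎

### D. Proof of Proposition 3

*Step 1: Counting supports.* Fix $k$. It will be shown that, up to column order, the matrices with $p$ rows and orthonormal $k$-sparse columns have at most

$$\exp\big(p(1+\ln k)\ln p+O_k(p)\big)\tag{7}$$

distinct support patterns.

First, each row has at most $\Delta:=k\cdot k!\,k^k$ nonzero entries. Indeed, at most $k$ columns can share one support. By the sunflower lemma [18], any family of more than $k!\,k^k$ distinct sets of size at most $k$ contains $k+1$ sets whose pairwise intersections all equal one set. If more than $\Delta$ columns were nonzero in row $i$, this common intersection would contain $i$. Restricting the $k+1$ columns to it would give $k+1$ nonzero orthogonal vectors in dimension at most $k$, which is impossible.

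Next, consider any $t$ of the columns. Within the support of each, join two rows if both also belong to the support of another of these $t$ columns. Call the restrictions of a column to the resulting connected components its *pieces*.

All pieces are pairwise orthogonal. Pieces of the same column have disjoint supports. For two different columns, the intersection of their supports lies within a single piece of each. Those two pieces have the same inner product as the columns, namely zero, and all other pairs of their pieces have disjoint supports.

There are thus at most $p$ pieces, and some column has at most $p/t$ of them. Place that column last and repeat with the others. In the resulting order, the $t$th support has at most $\min(k,p/t)$ components in the graph joining rows that share an earlier support.

This graph is determined by the earlier supports and has degree at most $k\Delta$. The $t$th support can be specified by one row per component, followed by rows adjacent to those already listed. It therefore has $O_k(p^{\min(k,p/t)})$ possibilities. Now (7) follows from

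$$\sum_{t\le p}\min(k,p/t)\le\int_0^p\min(k,p/t)\,dt=p(1+\ln k).$$

*Step 2: Choosing the graph.* Start from the complete bipartite graph with $d-1$ vertices per side. Replace each vertex by $n$ copies and each edge by an independent uniform perfect matching. This gives a simple $(d-1)$-regular bipartite graph on $p=2(d-1)n$ vertices. Any prescribed $h$ edges are all present with probability at most $(e/n)^h$, because $n(n-1)\cdots(n-j+1)\ge(n/e)^j$ for $j\le n$.

Say that a pattern *covers* a pair of rows if one of its supports contains both. A pattern covers at most $pk^2$ pairs. Set $h=\lceil p(2+\ln k)\rceil$. By (7), the probability that some pattern covers $h$ edges of the graph is at most

$$\exp\big(p(1+\ln k)\ln p+O_k(p)\big)\,2^{pk^2}(e/n)^h\le\exp\big(-p\ln p+O_{k,d}(p)\big).$$

For large $n$, there is hence a graph in which, for every $k\le2^d$, each pattern covers at most $p(2+\ln k)$ edges. The same holds for $k>2^d$, since the graph has only $p(d-1)/2$ edges.

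*Step 3: Bounding the MSE.* Form (3) from this graph. The spectrum of $H$ is symmetric and lies in $[-1,1]$. Its $p/2$ largest eigenvalues therefore sum to

$$\tfrac12\operatorname{tr}|H|\ge\tfrac12\operatorname{tr}H^2\ge p/8 .$$

Off the diagonal, $UU^T$ vanishes outside the covered pairs. The Cauchy–Schwarz inequality gives

$$\operatorname{tr}(UU^TH)\le\sqrt{\frac p2}\,\sqrt{\frac{2p(2+\ln k)}{4(d-2)}}=\frac p2\sqrt{\frac{2+\ln k}{d-2}} .$$

Subtracting and dividing by $3p$ proves (4).

Finally, let $U$ contain the $p/2$ leading sparse eigenvectors of $\Sigma'$, and let $P$ be the corresponding principal projector of $\Sigma$. Then

$$p\,\mathcal E(U,U^T)\le\operatorname{tr}\big[(P-UU^T)(\Sigma-\Sigma')\big]\le p\|\Sigma-\Sigma'\|_{\rm av},$$

which proves the last assertion. ∎

### E. Proof of Proposition 4

Put $b=d-2$. Finite $(b+1)$-regular bipartite graphs of arbitrarily large girth exist, by [19] and passage to a bipartite double cover. Form (3) from such a graph.

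The following facts are standard [20], [21]. They are unaffected by the signs, which can be removed on any tree by a diagonal similarity. The moments of the spectral distribution of $H$ of order less than the girth equal those of the Kesten–McKay law

$$\omega(dt)=\frac2\pi\,\frac{b(b+1)\sqrt{1-t^2}}{(b+1)^2-4bt^2}\,dt,\qquad |t|\le1 .$$

The spectral distribution thus converges to $\omega$ as the girth grows. The orthonormal polynomials of $\omega$ satisfy

$$\pi_r(H)=A_r\big/\sqrt{(b+1)b^{r-1}},\qquad r\ge1,$$

where $A_r$ counts nonbacktracking walks of length $r$ with their signs. On $[-1/2,1/2]$, the density of $\omega$ lies between $1/3$ and $1$.

*Step 1: A good codec is close to the principal projector.* Suppose that $M=BC$ has $\mathcal E\le\varepsilon\le1/48$. Let $P$ project onto $q=p/2$ leading eigenvectors of $H$. Let $\Pi$ be a rank-$q$ orthogonal projector whose range contains that of $B$. The ranges of $I-\Pi$ and $\Pi-M$ are orthogonal, so

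$$p\,\mathcal E=\operatorname{tr}[(P-\Pi)\Sigma]+\|(\Pi-M)\Sigma^{1/2}\|_F^2\ge\tfrac13\operatorname{tr}\big[|H|(P-\Pi)^2\big]+\tfrac13\|\Pi-M\|_F^2 .$$

Here, in the eigenbasis of $H$, the $j$th diagonal entry of $(P-\Pi)^2$ is $1-\Pi_{jj}$ for $j\le q$, and $\Pi_{jj}$ otherwise. These entries lie in $[0,1]$.

For large girth, at most $3\sqrt\varepsilon\,p$ eigenvalues of $H$ have magnitude at most $\sqrt\varepsilon$. Separating them from the others gives $\|P-\Pi\|_{\rm av}^2\le6\sqrt\varepsilon$. Also $\|\Pi-M\|_{\rm av}^2\le3\varepsilon$. Hence

$$\|P-M\|_{\rm av}\le5\varepsilon^{1/4},\qquad \|M\|_{\rm av}\le1 .\tag{8}$$

*Step 2: The projector has many small entries.* Let $\chi$ be the indicator of $t>0$. For $R\ge1$, its squared $L^2(\omega)$ distance from the polynomials of degree at most $R$ is at least $2c_0/R$.

To see this, restrict to $[-1/2,1/2]$, use the density bound, and rescale to $[-1,1]$. The Legendre polynomials $L_r$ satisfy

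$$\int_0^1L_r(t)\,dt=\frac{L_{r-1}(0)-L_{r+1}(0)}{2r+1},\qquad L_{2j}(0)=(-1)^j4^{-j}\binom{2j}j .$$

For odd $r$, the squared coefficient of $\chi$ in the normalized Legendre basis is therefore of order $r^{-2}$. Summing over $r>R$ gives the claim.

Let $\phi$ be the part of the expansion of $\chi$ in the $\pi_r$ with $R<r\le R'$. Choose $R'$ so large that $a^2:=\int\phi^2d\omega\ge c_0/R$. Since $\int\phi\chi\,d\omega=a^2$ and $\omega$ has no atoms, sufficiently large girth ensures that

$$p^{-1}\operatorname{tr}[\phi(H)P]\ge3a^2/4,\qquad \|\phi(H)\|_{\rm av}=a .$$

If the girth exceeds $2R'$, at most one nonbacktracking walk of length at most $R'$ joins any two vertices. The expansion coefficients have magnitude at most one, so all entries of $\phi(H)$ have magnitude at most $b^{-R/2}$.

The matrix $M$ has at most $qk^2$ nonzero entries. Thus (8) and the Cauchy–Schwarz inequality yield

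$$\tfrac34a^2\le p^{-1}\operatorname{tr}[\phi(H)(P-M)]+p^{-1}\operatorname{tr}[\phi(H)M]\le5\varepsilon^{1/4}a+k\,b^{-R/2}.$$

Take $R=\lfloor c_0/(100\sqrt\varepsilon)\rfloor$, so that $5\varepsilon^{1/4}\le a/2$. Then $k\ge c_0b^{R/2}/(4R)$. Since $b\ge\sqrt d$, this is at least $d^{R/8}$ once $\varepsilon$ is below an absolute constant. ∎
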